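# Multi-Mode Capacitated Lot Sizing with Periodic Carbon Emission Constraints: A Quadratic Exponent for Time-Invariant Capacities and Emissions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single item lot sizing problem with $M$ capacitated resources, $T$ periods, and a limit on the average emission in each period. Capacities and emission parameters are time-invariant. The known algorithm requires time-invariant setup and unit costs, and the exponent of $T$ in its running time can be exponential in $M$. We solve the problem with $2^{O(M)}(T+1)^{M^2+2}$ arithmetic operations for arbitrary nonnegative time-dependent costs. If at most two resources can be used in a period, the exponent drops to at most $M^2/4+M+2$. Both exponents are optimal up to an additive $O(M)$ term, unless satisfiability of CNF formulas with $n$ variables and unbounded clause width can be decided in time $2^{(1-\varepsilon)n}$ times a polynomial, for some $\varepsilon>0$. Under the same assumption, and for $M\ge 6$, an exponent of at least $\lfloor (M-3)^2/4\rfloor$ is needed even if only the demands vary over time. This restricted case is also W[1]-hard with respect to $M$.

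**Keywords:** Capacitated lot sizing, Periodic carbon emission constraints, Multi-mode, Dynamic programming, Conditional lower bounds

## 1 Introduction

An emission standard can limit the carbon released per unit of product. A company facing such a standard may run a polluting resource only if it also produces enough on cleaner ones. When the resources have capacities and setup costs, this requirement changes the lot sizes that are worth producing, and with them the difficulty of planning.

Absi et al. (2013) introduce these periodic carbon emission constraints and solve the uncapacitated problem in polynomial time. Koca and Köksalan (2021) add resource capacities and call the problem CLS-PC. A journal version is Koca and Köksalan (2023); we quote the bounds of the 2021 version. They prove NP-hardness when the number of resources $M$ is part of the input. For fixed $M$ and time-invariant capacities, emissions, setup costs and unit costs, they construct the production cost function of a period and apply the algorithm of Koca et al. (2014). This takes $O(T^{2M'+2})$ time, where $M'$ counts the breakpoints between the concave pieces of that function. They also study CLS2-PC, in which at most two resources are set up in a period. With $M_g$ green and $M_r$ regular resources, their bound for it is $O(T^{2\bar B+2})$, where $\bar B\le 2M_gM+1$.

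Faster algorithms are available for piecewise linear production costs with $M'$ common breakpoints. Ou (2017) obtains $O(T^{M'+2}\log T)$ time, Papadopoulos (2024) obtains $O(T^{M'+2})$, and Papadopoulos (2026) extends this exponent to piecewise concave costs. However, $M'$ can be exponential in $M$. If resource $m$ is green, has no unit cost, and has capacity and setup cost $2^{m-1}$, then producing $X$ units costs $\lceil X\rceil$, and $M'=2^M-1$.

Other studies exploit the additive structure of lot sizes. Kırca (1990) runs a dynamic program over cumulative production levels generated from regeneration points. Mehiri et al. (2026) show that such grids have polynomial size when the production bounds have bounded additive dimension. Kulkarni and Bansal (2019) solve a problem with $M$ capacitated modules and no emission constraint in $O(T^{2M+3})$ time.

Our algorithm follows the grid approach. The new ingredient is that all the extreme lot sizes of CLS-PC are sums of subsets of the same $M^2$ numbers, which do not depend on the costs. We then show that quadratically many of these numbers can be used independently, even when all costs are time-invariant. Table 1 lists the resulting bounds. For instances with very few breakpoints, the earlier exponent $M'+2$ can still be the smaller one.

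**Table 1:** Exponents of $T$ for time-invariant capacities and emission parameters

| Problem | Setup and unit costs | Upper bound (Theorem 2) | Conditional lower bound, $M\ge6$ (Theorem 4) |
|---|---|---|---|
| CLS-PC | time-dependent | $M^2+2$ | $(M-4)(M-5)$ |
| CLS-PC | time-invariant | $M^2+2$ | $\lfloor (M-3)^2/4\rfloor$ |
| CLS2-PC | either | $\lfloor M^2/4\rfloor+M+2$ | $\lfloor (M-3)^2/4\rfloor$ |

An exponent below those in the last column would give an exponential improvement over exhaustive search for CNF satisfiability with unbounded clause width. We know of no such improvement. We do not assume the Exponential Time Hypothesis, whose refutation has been reported (see Molter, 2026). Our encoding of satisfiability uses the convexity idea of Behrend (1946), which Abboud et al. (2022) apply to Subset Sum. Heeger and Hermelin (2024) prove a related W[1]-hardness result for scheduling with few distinct processing times.

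Section 2 defines the problem. Section 3 describes optimal solutions, and Section 4 gives the algorithm. Section 5 encodes vector sums in CLS-PC, and Section 6 derives the lower bounds. Section 7 concludes.

## 2 Problem Definition and Formulation

Period $t=1,\dots,T$ has demand $d_t$ and unit holding cost $h_t$. Resource $m=1,\dots,M$ has capacity $C^m>0$, setup cost $f_t^m$ and unit cost $p_t^m$. Its unit emission minus the permitted average is $\bar e^m$. The resource is *green* if $\bar e^m\le0$ and *regular* otherwise. All data are rational, and demands and costs are nonnegative. Throughout the paper, $C^m$ and $\bar e^m$ do not depend on $t$.

With production quantities $x_t^m$, setup decisions $y_t^m$ and inventories $s_t$, CLS-PC is

$$
\begin{aligned}
\min\quad &\sum_{t=1}^T\Big(\sum_{m=1}^M (f_t^my_t^m+p_t^mx_t^m)+h_ts_t\Big)\\
\text{s.t.}\quad &s_{t-1}+\sum_m x_t^m=d_t+s_t,\quad s_t\ge0, &&t=1,\dots,T,\\
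&\sum_m\bar e^mx_t^m\le0, &&t=1,\dots,T,\\
&0\le x_t^m\le C^my_t^m,\quad y_t^m\in\{0,1\}, &&t=1,\dots,T,\ m=1,\dots,M,
\end{aligned}
$$

where $s_0=0$. Adding $\sum_m y_t^m\le k$ for every $t$ gives CLS$k$-PC. Thus CLS-PC is the case $k=M$.

We write $D_t=d_1+\dots+d_t$, with $D_0=0$. The *total* of a production vector $x$ is $|x|=\sum_m x^m$. An interval $[u,v]$ is a *regeneration interval* if $s_{u-1}=s_v=0$ and $s_t>0$ for $u\le t<v$.

## 3 Structural Properties of Optimal Solutions

In this section we find a small set containing the cumulative production levels of an optimal solution of CLS$k$-PC. Let

$$\mathcal P=\Big\{x\in\mathbb R^M:\ 0\le x^m\le C^m \text{ for all } m,\ \sum_m\bar e^mx^m\le0\Big\}.$$

For a set $Y$ of resources, let $\mathcal P(Y)$ be the face on which $x^m=0$ for all $m\notin Y$. Let $\mathcal V$ be the set of vertices of $\mathcal P$ with at most $k$ positive components. Resource $m$ is *full* if $x^m=C^m$ and *fractional* if $0<x^m<C^m$.

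**Property 1.** *Let $x$ be a vertex of $\mathcal P$, and let $J$ be its set of full resources. Either no resource is fractional and $|x|=\sum_{j\in J}C^j$, or exactly one resource $i$ is fractional, $\bar e^i\ne0$, and*

$$|x|=\sum_{j\in J}q^{ij},\qquad\text{where } q^{ij}=C^j\Big(1-\frac{\bar e^j}{\bar e^i}\Big).$$

*Proof.* There are $M$ linearly independent active constraints at $x$. At least $M-1$ of them are bounds on distinct variables, so at most one resource is fractional. If $i$ is fractional, the emission constraint is active and independent of the bounds on the other variables. Hence $\bar e^i\neq0$ and $x^i=-\sum_{j\in J}\bar e^jC^j/\bar e^i$. Adding $\sum_{j\in J}C^j$ gives the formula. □

In particular, $\mathcal V$ has at most $(M+1)2^M$ elements and can be listed with $2^{O(M)}$ operations.

**Definition 1.** The *generators* $g_1,\dots,g_\rho$ are the $M$ capacities, together with one number $q^{ij}$ for each ordered pair $(i,j)$ such that $i$ is fractional and $j$ is full at some vertex in $\mathcal V$.

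**Property 2.** *The total of every vertex in $\mathcal V$ is a combination of the generators with coefficients in $\{0,1\}$. Moreover, $\rho\le M^2$, and $\rho\le M+M_gM_r$ if $k=2$.*

*Proof.* The first statement follows from Property 1. The second holds because there are $M(M-1)$ ordered pairs. Let $k=2$, and suppose that $i$ is fractional and $j$ is full at a vertex in $\mathcal V$. Then $\bar e^jC^j=-\bar e^ix^i\neq0$. So one of the two resources is green, the other is regular, and $|\bar e^j|C^j<|\bar e^i|C^i$. This inequality permits at most one order for each green and regular pair. □

The next property is the fractional period argument of Florian and Klein (1971), applied to the vertices of $\mathcal P$.

**Property 3.** *Every feasible instance has an optimal solution with $s_T=0$ in which each regeneration interval contains at most one period with $x_t\notin\mathcal V$.*

*Proof.* An optimum exists by compactness. If $s_T>0$, scale down the last nonzero production vector until it vanishes or $s_T=0$, and repeat if necessary. This preserves feasibility and does not increase the cost.

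Now fix the sets $Y_t$ of resources that are set up, impose $s_T=0$, and take an optimal extreme point of the remaining linear program. Suppose that $u<v$ lie in one regeneration interval and $x_u,x_v\notin\mathcal V$. For $t\in\{u,v\}$, the vector $x_t$ is not a vertex of $\mathcal P(Y_t)$. Hence $x_t\pm\Delta_t\in\mathcal P(Y_t)$ for some $\Delta_t\ne0$.

If the components of one $\Delta_t$ sum to zero, perturbing that period alone contradicts extremality. Otherwise, shrink the two directions and choose their signs so that their component sums are $\varepsilon$ and $-\varepsilon$, with $0<\varepsilon\le\min_{u\le t<v}s_t$. Adding both directions is feasible, and so is subtracting both. This again contradicts extremality. □

**Theorem 1.** *Every feasible instance of CLS$k$-PC has an optimal solution with $s_T=0$ whose cumulative production at the end of each period belongs to*

$$G=\Big\{D_u\pm\sum_{r=1}^{\rho}n_rg_r:\ 0\le u\le T,\ n\in\{0,\dots,T\}^{\rho}\Big\}.$$

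*This set has at most $2(T+1)^{\rho+1}$ elements.*

*Proof.* Take the solution of Property 3, and let $t$ lie in the regeneration interval $[u,v]$. Cumulative production through period $t$ equals both

$$D_{u-1}+\sum_{r=u}^t|x_r|\qquad\text{and}\qquad D_v-\sum_{r=t+1}^v|x_r|.$$

At least one of these sums involves only vectors in $\mathcal V$. It has at most $T$ terms, so Property 2 gives the claim. □

## 4 CLS$k$-PC with Time-Dependent Costs

We first describe the production cost of one period, and then optimize over $G$.

### 4.1 Minimum cost for a period

Let $\gamma_t(X)$ be the least setup and production cost of making $X$ units in period $t$, or $\infty$ if this is impossible.

A *segment* is a pair $(u,v)$ of vertices in $\mathcal V$ that together use at most $k$ resources and satisfy $u=v$ or $|u|<|v|$. Its *range* is the interval $[|u|,|v|]$. For $X$ in this range, set up the resources used by $u$ or $v$, and produce the convex combination of $u$ and $v$ with total $X$. This is feasible. Its cost, which we call the cost of the segment, is affine in $X$.

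**Property 4.** *The value $\gamma_t(X)$ is the least cost at $X$ of a segment whose range contains $X$.*

*Proof.* Take a cheapest way $x$ of producing $X$, with setup set $Y$. The image of $\mathcal P(Y)$ under $x'\mapsto(|x'|,p_t\cdot x')$ is a possibly degenerate polygon. The image of $x$ is its lowest point with first coordinate $X$. It is therefore an extreme point or lies on a nonvertical edge.

Each extreme point of the polygon is the image of a vertex of $\mathcal P(Y)$. So some segment has the same variable cost at $X$ and uses only resources of $Y$. Its setup cost is no larger. The reverse inequality holds because segments are feasible. □

### 4.2 Minimum cost for the planning horizon

**Theorem 2.** *With time-invariant capacities and emission parameters and arbitrary nonnegative costs, CLS$k$-PC can be solved with $2^{O(M)}(T+1)^{\rho+2}$ arithmetic operations and comparisons. The exponent is at most $M^2+2$ for CLS-PC, and at most $M_gM_r+M+2\le\lfloor M^2/4\rfloor+M+2$ for CLS2-PC.*

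*Proof.* Generate and sort $G$. Set $F_0(0)=0$, and $F_0(Q)=\infty$ for the other $Q\in G$. For $t\ge1$ and $Q\in G$, set $F_t(Q)=\infty$ if $Q<D_t$, and otherwise

$$F_t(Q)=h_t(Q-D_t)+\min_{Q'\in G}\{F_{t-1}(Q')+\gamma_t(Q-Q')\}.$$

This recursion minimizes over all plans whose cumulative production stays in $G$. By Theorem 1, $F_T(D_T)$ is the optimal value, and it is infinite exactly when the instance is infeasible.

By Property 4, the minimum can be evaluated one segment at a time. A segment with range $[a,b]$ and cost $\alpha+\beta X$ contributes

$$\alpha+\beta Q+\min\{F_{t-1}(Q')-\beta Q':\ Q'\in G,\ Q-b\le Q'\le Q-a\}.$$

Both ends of the interval for $Q'$ increase with $Q$. Keep its candidates in a double-ended queue, discarding a candidate when it leaves the interval or when a later one has no larger value. The first candidate in the queue attains the minimum. Each grid point enters and leaves at most once, so one segment takes $O(|G|)$ operations for all $Q$ together.

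There are $2^{O(M)}$ segments in each of the $T$ periods. The bound on $|G|$ gives the stated operation count, which also covers sorting. Stored minimizers yield an optimal plan, and Property 2 gives the exponents. □

**Remark 1.** Let $L$ be the largest bit length of an input number. For fixed $M$, the numbers in the algorithm have $O(TL)$ bits. Its bit complexity is therefore $T^{\rho+O(1)}L^{O(1)}$, with absolute constants in the exponents.

**Remark 2.** If all resources are green, $\mathcal P$ is a box and $\rho=M$. The quadratic term is thus caused by the emission constraint.

## 5 Encoding Vector Sums in CLS-PC

In this section we show that $M$ resources can represent a number of integer equations that is quadratic in $M$.

An instance of the *vector sum problem* (VS) consists of nonempty finite sets $U_1,U_2,\ldots\subset\mathbb Z^K$. The question is whether one vector can be chosen from each set so that the chosen vectors sum to zero. The *size* of the instance is $S=\sum_i\sum_{u\in U_i}(\|u\|_1+1)$.

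### 5.1 From vector sums to production plans

A *chain problem* consists of vectors $v_1,\dots,v_N,v^*\in\mathbb Z^K$ and, for each $l=1,\dots,N$, a *link*. Link $l$ is either $z_{l-1}+z_l\le1$ or $z_{l-1}+z_l\ge1$. A solution is a binary vector $(z_0,\dots,z_N)$ satisfying all links, $z_0=z_N=0$, and $\sum_l z_lv_l=v^*$. The *length* of the problem is $T=\sum_l(2\|v_l\|_1+2)$.

**Lemma 1.** *A VS instance of size $S$ in which some set has at least two elements is equivalent to a chain problem of length $T\le4S$.*

*Proof.* Choosing from $\{u_0,\dots,u_r\}$ is the same as choosing $u_0+\sum_{j=1}^r\zeta_j(u_j-u_{j-1})$ with binary $\zeta_1\ge\dots\ge\zeta_r$. List these variables set by set, and attach the differences $u_j-u_{j-1}$ to them. Let $v^*$ be minus the sum of the vectors $u_0$. After each variable, insert a dummy variable with vector zero.

Let $\zeta,z,\zeta'$ be consecutive, with $z$ a dummy. If $\zeta$ and $\zeta'$ come from the same set, use the links $\zeta+z\ge1$ and $z+\zeta'\le1$. A suitable $z$ exists exactly when $\zeta\ge\zeta'$. Give all other links the form "$\le$". They impose no restriction, since their dummies and $z_0$ can be zero.

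The norms of the differences sum to at most twice the sum of the original norms. Also, $N$ is at most twice the number of original vectors. Hence $T\le4S$. □

Each period will offer a choice between two lot sizes. Their difference has a large part, which carries the current variable $z_l$ through the inventory, and a small part, which accumulates the vector sum.

Let $Z$ be the set of pairs $(x,y)$ satisfying the capacity, emission and integrality constraints of one period of CLS-PC. Fix $T\ge2$ and a positive integer $R$, and put

$$A=4T^2R.$$

A pair of positive integers $(a,b)$ is *short* if $b-a=A$. Its *offset* is then $0$, and its *window* is $[a-3A/2,\ a+5A/2]$. The pair is *long* with offset $o$ if $b-a=2A+o$ and $0\le o\le R$. Its window is then $[a-A/2,\ a+5A/2]$.

**Definition 2.** A linear form $\Psi(x,y)$ with nonnegative coefficients on $y$ *isolates* the pair $(a,b)$ with $k$ setups if:

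1. $\Psi\ge0$ on $Z$.
2. $\Psi$ vanishes at two points of $Z$ that have totals $a$ and $b$ and at most $k$ setups each.
3. If $(x,y)\in Z$, $\Psi(x,y)<1$ and $|x|$ lies in the window, then $|x|$ is within $\Psi(x,y)$ of $a$ or $b$.

**Definition 3.** A *$(T,K,k)$-system* consists of resources, an integer $R$, distinct powers $\omega_1,\dots,\omega_K$ of $T$, and a family of pairs, each isolated with $k$ setups. The family contains a short pair, a long pair of offset zero, and, for each $i$, two long pairs whose offsets differ by $\omega_i$.

**Lemma 2.** *Given a chain problem of length $T$ and a $(T,K,k)$-system, one can either recognize that the chain problem has no solution, or construct a $T$-period instance of CLS-PC and a budget such that:*

*(a) if the chain problem has a solution, some plan with at most $k$ setups per period meets the budget;*

*(b) if any plan meets the budget, the chain problem has a solution.*

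*All holding costs equal one. If a single form isolates all pairs, all costs are time-invariant.*

*Proof.* If a coordinate of $v^*$ exceeds $\sum_l\|v_l\|_1$ in absolute value, there is no solution. Otherwise, for binary $z$, each coordinate of $\sum_l z_lv_l-v^*$ has absolute value below $T$. Put $\omega=(\omega_1,\dots,\omega_K)$. By considering the smallest power of $T$ with a nonzero coefficient, we obtain

$$\sum_l z_lv_l=v^*\iff\sum_l z_l\,\omega\cdot v_l=\omega\cdot v^*.\tag{1}$$

*Periods and demands.* For each $l$, create a block of $2\|v_l\|_1+2$ consecutive periods. Every block starts in an odd period and ends in an even one. Assign to each period $t$ a pair $(a_t,b_t)$, with offset $o_t$ and isolating form $\Psi_t$. The first period of a block receives the short pair. The others receive long pairs such that, within block $l$,

$$\sum_{t\text{ even}}o_t-\sum_{t\text{ odd}}o_t=\omega\cdot v_l.\tag{2}$$

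To achieve this, write $\omega\cdot v_l$ as a sum of $\|v_l\|_1$ terms $\pm\omega_i$. Realize each term by an even period and the following odd period, and give the last period offset zero.

Define *base demands* $d_t^0$ as follows. For a long pair, $d_t^0=a_t+A$. In the first period of block $l$, take $d_t^0=a_t$ if link $l$ has the form "$\le$", and $d_t^0=b_t$ otherwise. The *stock* of a plan with totals $X_t$ is $\tilde s_t=\sum_{u\le t}(X_u-d_u^0)$.

Call a sequence of totals *discrete* if $X_t\in\{a_t,b_t\}$ for all $t$. Its stock is

$$\tilde s_t=Ac_t+\sigma_t,\qquad 0\le\sigma_t\le TR<A,$$

where $\sigma_t$ is the sum of the offsets $o_u$ over periods $u\le t$ with $X_u=b_u$. The integer $c_t$ starts at $c_0=0$ and changes as follows.

| Period | Change if $X_t=a_t$ | Change if $X_t=b_t$ |
|---|---|---|
| long pair | $-1$ | $+1$ |
| short pair, link "$\le$" | $0$ | $+1$ |
| short pair, link "$\ge$" | $-1$ | $0$ |

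Suppose that $c_t\in\{0,1\}$ for all $t$. Then $c_t$ alternates within each block. Let $z_l$ be its value in the even periods of block $l$, and let $z_0=0$. The change in the first period of block $l$ is $1-z_l-z_{l-1}$, and the table allows this change exactly when link $l$ holds. Thus discrete sequences with all $c_t\in\{0,1\}$ correspond exactly to binary vectors $z$ that satisfy $z_0=0$ and all links.

In such a sequence, an even period of block $l$ produces $b_t$ exactly when $z_l=1$. An odd period with a long pair does so exactly when $z_l=0$. By (2),

$$c_T=z_N,\qquad\sum_t c_t=T/2,\qquad\sigma_T=\sum_{t\text{ odd}}o_t+\sum_l z_l\,\omega\cdot v_l.\tag{3}$$

Put $\tau=\sum_{t\text{ odd}}o_t+\omega\cdot v^*$. By (1) and (3), the vector equation holds exactly when $\sigma_T=\tau$. So there is no solution if $\tau\notin[0,TR]$. Otherwise, take the demands $d_t=d_t^0$ for $t<T$, and $d_T=d_T^0+\tau$. For every plan we then have $\tilde s_t=s_t$ for $t<T$, and $\tilde s_T=s_T+\tau$.

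*Costs.* Let $H=AT/2+T^2R$. Let $\bar p$ be $4H$ times the least positive integer that bounds the absolute values of the coefficients on $x$ in all forms $\Psi_t$. Give period $t$ the setup and production cost

$$\bar p\,|x_t|+4H\,\Psi_t(x_t,y_t),$$

and set $h_t=1$. All cost coefficients are nonnegative, and they are time-invariant if $\Psi_t$ is. The budget is $\bar pD_T+H-\tau$. Since total production is $D_T+s_T$, a feasible plan meets the budget exactly when

$$\bar p\,s_T+4H\sum_t\Psi_t(x_t,y_t)+\sum_t\tilde s_t\le H.\tag{4}$$

*Proof of (a).* Take the discrete sequence corresponding to a solution $z$, and realize each total at a zero of $\Psi_t$ with at most $k$ setups. All stocks are nonnegative and $\tilde s_T=\tau$, so the plan is feasible and $s_T=0$. By (3), $\sum_t\tilde s_t\le AT/2+T^2R=H$. Hence (4) holds.

*Proof of (b).* All terms in (4) are nonnegative, and $\bar p\ge4H$. Therefore

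$$s_T+\sum_t\Psi_t(x_t,y_t)\le\tfrac14,\qquad\sum_t\tilde s_t\le H.\tag{5}$$

In any period, $|X_t-d_t^0|\le3A/2$ implies that $X_t$ lies in the window. It is then within $1/4$ of $a_t$ or $b_t$. An even period has a long pair, both of whose members are at least $A$ away from $d_t^0$. Hence, whether or not $X_t$ lies in the window, every even $t$ satisfies

$$\tilde s_{t-1}+\tilde s_t\ge|\tilde s_t-\tilde s_{t-1}|=|X_t-d_t^0|\ge A-\tfrac14.$$

These $T/2$ sums add up to at most $H$. Each is therefore at most

$$H-(T/2-1)(A-\tfrac14)\le A+T^2R+T/8\le 3A/2.$$

So all stocks lie in $[0,3A/2]$, and every $X_t$ lies in its window.

Round each $X_t$ to $a_t$ or $b_t$, changing it by at most $\Psi_t(x_t,y_t)$. The rounded stocks are integers. By (5), they differ from the original stocks by at most $1/4$, and the last differs from $\tau$ by at most $1/4$. Thus they lie in $[0,3A/2]$, and the last equals $\tau$. Since $\sigma_t$ and $\tau$ lie in $[0,A)$, the rounded sequence has $c_t\in\{0,1\}$, $c_T=0$ and $\sigma_T=\tau$. The corresponding $z$ solves the chain problem. □

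### 5.2 Time-invariant costs

When a green resource offsets the emission of a full regular resource, its output is a product of one parameter from each resource. We choose these parameters so that different pairs of resources supply different powers of $T$.

**Lemma 3.** *For $M\ge6$ and $T\ge2$, there is a $(T,K,2)$-system with $M$ resources and $K=\lfloor(M-3)^2/4\rfloor$ in which a single form isolates all pairs.*

*Proof.* Let $n=\lfloor(M-3)/2\rfloor$ and $\nu=\lceil(M-3)/2\rceil$, so that $K=n\nu$. Put

$$R=T^K,\qquad W=2MA,\qquad\lambda_i=T^{i-1}\quad(1\le i\le\nu),\qquad\bar C=4W\lambda_\nu.$$

Let $\kappa_0=0$ and $\kappa_j=2j-1$ for $1\le j\le n+2$. Let $\eta_0=\eta_1=\eta_2=0$ and $\eta_j=\eta_{j-1}+T^{(j-3)\nu}$ for $3\le j\le n+2$. Then $\eta_j\lambda_i\le2T^{K-1}\le R$ for all $i$ and $j$. The resources are listed below, and all have $|\bar e|\le1$.

| Resource | Capacity | $\bar e$ |
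|---|---|---|
| regular $j=0,\dots,n+2$ | $\bar C+\kappa_jA$ | $(W+\eta_j)/(\bar C+\kappa_jA)$ |
| green $i=1,\dots,\nu$ | $(W+R)\lambda_i$ | $-1/\lambda_i$ |

If regular resource $j$ is full, green resource $i$ offsets it exactly by producing $(W+\eta_j)\lambda_i$, which is within its capacity. The total is the lot size

$$Q(j,i)=\bar C+W\lambda_i+\kappa_jA+\eta_j\lambda_i.$$

Take the pairs $(Q(j-1,i),Q(j,i))$. For $j=1$ they are short. For $j=2$ they are long with offset zero. For $j\ge3$ they are long with offset $T^{(j-3)\nu+i-1}$. This gives $K$ distinct powers of $T$.

We have $0\le\kappa_jA+\eta_j\lambda_i\le(2n+4)A\le W-4A$. Hence lot sizes with different $i$ differ by at least $4A$. Together with the values of $\kappa_j$, this shows that the window of a pair is at distance at least $A/2$ from every lot size outside the pair. Also, all windows lie in $(0,3\bar C/2]$.

For $(x,y)\in Z$, let $n_g$ and $n_r$ be the numbers of green and regular setups. Define

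$$\alpha=\sum_{m\text{ regular}}(C^my^m-x^m),\qquad\beta=-\sum_m\bar e^mx^m,$$

$$\Psi=2M\lambda_\nu(\alpha+\beta)+n_g-n_r.$$

Both $\alpha$ and $\beta$ are nonnegative on $Z$. The form $\Psi$ has nonnegative coefficients on $y$, and it vanishes at the two-resource points defining $Q(j,i)$.

If $\alpha+\beta\ge1$, then $\Psi\ge2M-M\ge1$. Otherwise, the emission constraint gives

$$n_g(W+R)\ge n_rW-\alpha>n_rW-1.$$

Since $W\ge MR+1$, this forces $n_g\ge n_r$. Thus $\Psi\ge0$ on $Z$, and $\Psi<1$ implies $n_g=n_r$ and $\alpha+\beta<1$.

Suppose now that $\Psi<1$ and $|x|$ lies in a window. If $n_g=n_r=0$, then $|x|=0$. If $n_r\ge2$, then $|x|>2\bar C-1>3\bar C/2$. Both cases are impossible, so exactly one regular resource $j$ and one green resource $i$ are set up. The regular resource produces its capacity minus $\alpha$. The green one produces $\lambda_i(W+\eta_j-\bar e^j\alpha+\beta)$, where $\bar e^j$ refers to the regular resource. Hence

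$$\big||x|-Q(j,i)\big|\le\alpha+\lambda_i(\alpha+\beta)\le\Psi<1.$$

As $A/2>1$, the lot size $Q(j,i)$ must be a member of the pair. □

### 5.3 Time-dependent costs

With time-dependent costs, the same resource can be made full in one period and fractional in another. This makes almost all ordered pairs of resources available.

**Lemma 4.** *For $M\ge6$ and $T\ge2$, there is a $(T,K,3)$-system with $M$ resources and $K=(M-4)(M-5)$.*

*Proof.* Let $n=M-4$. Put $\delta_0=\epsilon_0=0$, and $\delta_j=T^{(j-1)n}$, $\epsilon_j=T^{j-1}$ for $1\le j\le n$. Let

$$W=4T^{n^2},\qquad R=2WT^n,\qquad\lambda_j=A+\epsilon_j\quad(0\le j\le n).$$

Note that $\delta_j\le W/4$. The resources are listed below, and all have $|\bar e|\le1$.

| Resource | Capacity | $\bar e$ |
|---|---|---|
| regular $j=0,\dots,n$ | $(W-\delta_j)\lambda_j$ | $1/\lambda_j$ |
| regular $r_c$, $c=1,2$ | $(W-c)A$ | $W/((W-c)A)$ |
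| green $g$ | $3W/2$ | $-1$ |

Fix $c\in\{1,2\}$ and distinct $i,j\in\{0,\dots,n\}$. Run $g$ and exactly one of $r_c$ and $j$ at full capacity, and let $i$ use the remaining emission allowance. This is feasible because $W/2+\delta_j\le W-\delta_i$. The two totals are

$$a=\tfrac32W+(W-c)A+\tfrac12W\lambda_i,\qquad b=\tfrac32W+(W-\delta_j)\lambda_j+(\tfrac12W+\delta_j)\lambda_i.$$

Their difference is

$$b-a=cA+(W-\delta_j)\epsilon_j+\delta_j\epsilon_i.$$

The choice $j=0$, $i=1$ gives a short pair for $c=1$ and a long pair of offset zero for $c=2$. Every pair with $c=2$ is long. For distinct $i,j\ge1$, its offset exceeds the offset of the pair with the same $j$ and $i=0$ by

$$\delta_j\epsilon_i=T^{(j-1)n+i-1}.$$

These are $n(n-1)=K$ distinct powers of $T$.

To isolate a pair, define

$$\alpha=\sum_{m\in\{g,r_c,j\}}(C^my^m-x^m),\qquad\beta=-\sum_m\bar e^mx^m,$$

$$\Psi=2\lambda_n(\alpha+\beta)+\sum_{m\notin\{g,r_c,j,i\}}y^m.$$

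This form has nonnegative coefficients on $y$ and is nonnegative on $Z$. It vanishes at the two points above, each of which uses three setups.

Suppose that $\Psi<1$ and $|x|$ lies in the window. Then only $g,r_c,j,i$ can be set up. Since $a\ge2A$, the total is positive, so the only green resource $g$ is set up. The definitions of $\alpha$ and $\beta$ give

$$\frac{x^i}{\lambda_i}=\frac{3W}{2}-Wy^{r_c}-(W-\delta_j)y^j+\theta,\qquad|\theta|\le\alpha+\beta<1.$$

The left side lies in $[0,W]$. The right side exceeds $W$ if $y^{r_c}=y^j=0$, and is negative if $y^{r_c}=y^j=1$. So exactly one of $r_c$ and $j$ is set up. The total then differs from $a$ or $b$, respectively, by at most $\alpha+\lambda_i|\theta|\le\Psi$. □

## 6 Complexity of CLS-PC and CLS2-PC

We now collect the constructions and apply them. For $M\ge6$, consider the following two cases. Capacities and emission parameters are time-invariant in both.

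**Case I.** Costs may depend on time, $3\le k\le M$, and $K=(M-4)(M-5)$.

**Case II.** All costs, including holding costs, are time-invariant, $2\le k\le M$, and $K=\lfloor(M-3)^2/4\rfloor$.

**Theorem 3.** *In either case, a VS instance of dimension $K$ and size $S$ reduces to the decision version of CLS$k$-PC with $M$ resources and at most $4S$ periods. All numbers have $O(M^2\log(2S))$ bits, and the reduction takes $S\,(M\log(2S))^{O(1)}$ time.*

*Proof.* An instance consisting of singletons is decided directly. Otherwise, apply Lemmas 1 and 2, with the system of Lemma 4 in Case I and that of Lemma 3 in Case II. Parts (a) and (b) of Lemma 2 give equivalence for every permitted $k$. All numerators and denominators in the constructions are at most $T^{O(M^2)}$. Each period requires $O(M)$ numbers, given by explicit formulas. □

In the next lemma, one sum of squares checks that all clauses refer to the same truth assignment. This is the convexity idea of Behrend (1946) and Abboud et al. (2022) mentioned in Section 1.

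**Lemma 5.** *Let $K$ and $B$ be positive integers. Satisfiability of a CNF formula with $n$ variables and $m$ nonempty clauses reduces to a VS instance of dimension $K$ and size at most*

$$\bar S=6KB\,2^{B+3}(m+1)^{2B+2}\,2^{(1+3/B)n/K}.$$

*The reduction takes time $\bar S$ times a polynomial in $n,m,K,B$.*

*Proof.* Let $r=\lceil n/(KB)\rceil$. After adding unused variables, divide the variables into $KB$ words of $r$ bits. Identify an assignment to a word with an integer $\xi\in[0,2^r)$.

We first work in dimension $2KB+1$. Each word has a *count* coordinate and a *sum* coordinate, and there is one common *square* coordinate. Let $\phi(j,\xi)$ have entry $1$ in the count coordinate of word $j$, entry $\xi$ in its sum coordinate, entry $\xi^2$ in the square coordinate, and zeros elsewhere. Form the following sets:

- For each clause, take all $\phi(j,\xi)$ such that assigning $\xi$ to word $j$ makes a literal of the clause true.
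- For each word $j$, take all $-c\,\phi(j,\xi)$ with $c\in\{0,\dots,m\}$ and $0\le\xi<2^r$.

A satisfying assignment gives a zero sum. Each clause selects a word that satisfies it, with its assigned value, and each word cancels the clauses that selected it.

Conversely, suppose the sum is zero and word $j$ contributes $-c_j\phi(j,\xi_j)$. By the count and sum coordinates, exactly $c_j$ clauses select word $j$, and their values $\xi_{j1},\dots,\xi_{jc_j}$ sum to $c_j\xi_j$. The square coordinate then gives

$$\sum_j\sum_{i=1}^{c_j}(\xi_{ji}-\xi_j)^2=\sum_j\Big(\sum_{i=1}^{c_j}\xi_{ji}^2-c_j\xi_j^2\Big)=0.$$

So every selected value agrees with the assignment $(\xi_j)$, which therefore satisfies the formula.

It remains to reduce the dimension. In any sum of choices, a count coordinate has absolute value below $m+1$, and a sum coordinate has absolute value below $(m+1)2^r$. Divide the words into $K$ groups of $B$ words. Combine the coordinates of each group into one integer, using these two bounds as the radices of a mixed radix expansion. Put the square coordinate in the most significant position of the first integer. This map is linear. By considering the least significant nonzero position, a sum of choices maps to zero only if it is zero.

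Every multiplier is at most $((m+1)^22^r)^B$. Hence every resulting vector has norm at most $3m4^r((m+1)^22^r)^B$. There are at most $2(m+1)KB2^r$ vectors, so

$$S\le6KB(m+1)^{2B+2}2^{r(B+3)}\le\bar S.$$

Listing the vectors gives the time bound. □

**Theorem 4.** *Fix $M\ge6$, and let $k$ and $K$ be as in Case I or Case II. Suppose that the corresponding problem can be solved in $O(T^{\mu}L^{c})$ time for constants $\mu<K$ and $c$, where $L$ is the largest bit length of an input number. Then, for some $\varepsilon>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses of arbitrary width can be decided in $2^{(1-\varepsilon)n}(n+m)^{O(1)}$ time.*

*Proof.* Since $K\ge2$, we may assume $\mu\ge1$. Choose a constant $B$ with $(1+3/B)\mu<K$, and put $\varepsilon=1-(1+3/B)\mu/K$. Reject a formula with an empty clause. Otherwise, Lemma 5 and Theorem 3 give an instance with $T\le4\bar S$ and $L=O(\log\bar S)$. Constructing and solving it takes $\bar S^{\mu}(n+m)^{O(1)}=2^{(1-\varepsilon)n}(n+m)^{O(1)}$ time. □

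The quadratic order of the exponent can also be based on the clique problem.

**Theorem 5.** *CLS-PC and CLS2-PC are W[1]-hard with respect to $M$, even if only the demands depend on time. For either restricted problem, an algorithm with running time $f(M)\,I^{o(M^2)}$, where $I$ is the input length, would decide whether an $N$-vertex graph has a clique of size $\kappa$ in time $f'(\kappa)N^{o(\kappa)}$ for some function $f'$.*

*Proof.* We use the standard binary encoding of a clique. Name its vertices by $\kappa$ blocks of $\lceil\log_2N\rceil$ variables. Forbid each unused name in a block by one clause. For each two blocks, forbid each pair of equal or nonadjacent vertices by one clause. The formula has $n=\kappa\lceil\log_2N\rceil$ variables and $O(\kappa^2N^2)$ clauses.

Choose the least $M\ge6$ with $K=\lfloor(M-3)^2/4\rfloor\ge\kappa$, so that $M=O(\sqrt\kappa)$. Apply Lemma 5 with $B=1$. Since $2^{4n/K}\le(2N)^4$, the size of the VS instance is polynomial in $N$ and $\kappa$. Case II of Theorem 3 completes a polynomial time reduction to an instance with $O(\sqrt\kappa)$ resources. This proves the second statement. The first follows because the clique problem is W[1]-hard with respect to $\kappa$ (Downey and Fellows, 1995). □

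## 7 Conclusion

For time-invariant capacities and emission parameters, we reduced the worst-case exponent of $T$ for CLS-PC from exponential in $M$ to $M^2+2$, and allowed all costs to depend on time. Unless exhaustive search for CNF satisfiability can be improved exponentially, the best exponent is $M^2\pm O(M)$ for time-dependent costs whenever at least three setups per period are allowed. Under the same assumption, it is $M^2/4\pm O(M)$ for CLS2-PC, whether or not the costs depend on time.

For CLS-PC with time-invariant costs, our bounds conditionally determine the order $M^2$, but not its coefficient, which lies between $1/4$ and $1$. Determining this coefficient is left open.
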